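# Price of Quality under Active Selection: A Sharp Threshold for Sparse Recovery from a Pool of Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaabouni and Gamarnik gave a sufficient condition for recovering an $s$-sparse binary signal in $\mathbb R^p$ from $n_1$ high-quality and $n_2$ low-quality labels of random Gaussian measurements. We determine how far this condition can be improved by a learner who inspects a pool of $N$ unlabeled measurements and decides adaptively which to label, at which quality, and which to label again. The recovery region is a union of two half-planes in $(n_1,n_2)$. Inside it, two rounds of labeling recover almost all of the support. Outside it, no strategy recovers any constant fraction. In particular, selection gains nothing to first order for pools of size up to $e^s$, and at high signal-to-noise ratio it gains nothing up to $\exp(p^{1-c})$. At moderate signal-to-noise ratio it starts to help at an explicit pool size, and it then lowers the price of quality. The results cover $\log p\ll s\le p^{1-c}$ and signal-to-noise ratios between $p^{-o(1)}$ and $p^{o(s)}$.

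## 1 Introduction

### 1.1 Overview and Previous Work

#### 1.1.1 Sparse recovery from mixed-quality data

Let $\beta^\star\in\{0,1\}^p$ have support $S^\star$ of size $s$. A *label* of a row $x\sim\mathcal N(0,I_p)$ is $\langle x,\beta^\star\rangle$ plus Gaussian noise. The noise variance is $\sigma_1^2$ for a high-quality label and $\sigma_2^2\ge\sigma_1^2$ for a low-quality one. Write $\mathrm{SNR}_k=s/\sigma_k^2$.

Chaabouni and Gamarnik (2026, Theorem 2) study the *passive* setting, where the labeled rows are independent samples. They prove that a decoder who knows the variances recovers all but a fraction $\delta$ of the support when

$$
n_1\log\Big(1+\frac\delta2\,\mathrm{SNR}_1\Big)+n_2\log\Big(1+\frac\delta2\,\mathrm{SNR}_2\Big)\ge(1+\varepsilon)\,2s\log(p/s). \tag{1}
$$

They call the ratio of the two coefficients the *price of quality*, and leave necessity open.

With a single noise level, the passive threshold is $2s\log(p/s)/\log(1+\mathrm{SNR})$. Reeves, Xu and Zadik (2019) proved that the transition there is all-or-nothing when $s\le p^{1/2-c}$ and the SNR exceeds a large constant. See also Scarlett and Cevher (2017) and Luneau, Barbier and Macris (2020).

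#### 1.1.2 Choosing what to label

In the applications behind this model, expert labels need not be assigned at random. One can label data cheaply and send selected items to the expert (Gligorić et al., 2024).

If arbitrary rows of squared norm $p$ may be designed, adaptivity helps (Malloy and Nowak, 2014). The lower bounds for that model (Arias-Castro, Candès and Davenport, 2013; Castro, 2014) accordingly lack the factor $\log(p/s)$. Davenport et al. (2016) restrict the rows to a Fourier or restricted-isometry ensemble. Their lower bounds on squared error come from the problem with known support, so they do not measure the cost of finding it. For halfspaces and a Gaussian pool, Diakonikolas, Kane and Ma (2024) prove a label lower bound that loses a factor $\log N$ against passive learning. To our knowledge, no sharp threshold for sparse regression from a pool was known, even with one noise level.

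### 1.2 Our work

Define

$$
I=\sum_{k=1}^2 n_k\log(1+\mathrm{SNR}_k),\qquad A=\sum_{k=1}^2 n_k\frac{\mathrm{SNR}_k}{1+\mathrm{SNR}_k},\qquad K=\max(s,\log N).
$$

We show that, up to factors $1\pm\varepsilon$, recovery is possible exactly when

$$
I>2s\log(p/s)\qquad\text{or}\qquad A>2s\log(p/K). \tag{2}
$$

#### 1.2.1 Limits of active selection

Our main result, Theorem 1, is the lower bound. When both inequalities in (2) fail, every strategy finds only $o(s)$ elements of the support. The learner may use unlimited computation and any number of rounds, and may relabel rows.

#### 1.2.2 Matching strategies

Theorem 2 attains both parts of (2). The first needs no selection, and amounts to replacing $\delta/2$ by $1$ in (1). For the second, the learner narrows the $p$ coordinates to a list somewhat shorter than $\log N$. The pool then contains rows that are unusually large on the whole list, and relatively few further labels finish the task.

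### 1.3 Contributions, Outline and Notations

This paper provides:

1. A sharp all-or-nothing threshold for mixed-quality sparse recovery as a function of the pool size. The case without selection answers the necessity question of Chaabouni and Gamarnik in our parameter range.
2. The pool size at which selection starts to help, and the price of quality on both sides of it.

Section 2 defines the model. Sections 3 and 4 state and discuss the results, and Section 5 concludes. Complete proofs are in the appendices.

Limits are taken as $p\to\infty$, and w.h.p. means with probability tending to one. Logarithms are natural. We write $\varphi_v$ for the density of $\mathcal N(0,v)$ and $\mathbf 1_S$ for the indicator vector of $S$.

## 2 Preliminaries

The *pool* consists of $N$ independent $\mathcal N(0,I_p)$ rows, independent of $\beta^\star$ and all visible to the learner. At each step, a *strategy* picks a row and a quality and receives a label with fresh noise. The choice may depend on the pool, the earlier labels and private randomness. A row may be picked repeatedly. After at most $n_1$ high-quality and $n_2$ low-quality labels, the strategy outputs a set $\hat S$ of size $s$. Let $n=n_1+n_2$.

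We assume throughout that, for a constant $c\in(0,1)$:

- **(A1)** $s/\log p\to\infty$ and $K\le p^{1-c}$.
- **(A2)** $\mathrm{SNR}_2\ge p^{-o(1)}$ and $\log(1+\mathrm{SNR}_1)=o(s\log p)$.

These assumptions allow constant noise variances, constant SNRs and slowly vanishing SNRs.

## 3 Limits of active selection

**Theorem 1 (Necessary condition for every strategy).** *Let $\beta^\star$ be uniform among the $s$-sparse binary vectors. Suppose that for some fixed $\varepsilon>0$,*

$$
I\le(1-\varepsilon)\,2s\log(p/s)\qquad\text{and}\qquad A\le(1-\varepsilon)\,2s\log(p/K). \tag{3}
$$

*Then every strategy has $\mathbb E|\hat S\cap S^\star|=o(s)$.*

*Proof Sketch.* The full proof is in Appendix A. We add an oracle that resolves every coordinate whose posterior probability exceeds roughly $s/K$. On average, selection moves a Gaussian row by a vector of squared norm $O(K)$. Since all unresolved coordinates are unlikely, the effect of this move on the label can be predicted from a negligible random part of the support. We subtract the prediction.

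Next we partition the posterior into cells. In each cell, $d$ elements of the support are fixed and the others are spread out. A counting argument shows that the spread part behaves like independent Gaussians. Hence at least $d\log(p/s)+F(s-d)$ nats have been learned, where $F(w)$ is the information that the same labels would carry about independent inputs of variance $w$.

On the other hand, the labels supply at most about $F(s)$ nats, and the oracle at most about $d\log(K/s)$. The first condition in (3) prevents $d$ from jumping to a large value. For small $d$, the comparison reads

$$
d\log(p/K)\lesssim F(s)-F(s-d)\lesssim \frac{dA}{2s},
$$

so the second condition prevents $d$ from growing gradually. $\square$

Two consequences follow at once.

- **Pools of size $e^s$ do not help.** We always have $A\le I$. If $\log N\le sp^{o(1)}$, the first condition in (3) therefore implies the second, with a smaller $\varepsilon$.
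- **At high SNR, much larger pools do not help.** If $\mathrm{SNR}_2\to\infty$, then $A=o(I)$ and the same implication holds for all $N\le\exp(p^{1-c})$. In this regime (1) is asymptotically optimal even among adaptive strategies.

**Remark 3.1 (Scope).** The bound covers the workflow in which the whole pool receives cheap labels and an expert relabels adaptively chosen rows. It also applies to decoders who do not know the variances, and to the worst case over any signal class containing the $s$-sparse binary vectors.

## 4 Matching strategies

**Theorem 2 (Sufficient condition).** *Suppose that $N\ge n$ and that for some fixed $\varepsilon>0$,*

$$
I\ge(1+\varepsilon)\,2s\log(p/s)\qquad\text{or}\qquad A\ge(1+\varepsilon)\,2s\log(p/K).
$$

*Then there is a strategy that uses at most two rounds and labels no row twice, such that for every $\beta^\star$ and every fixed $\delta>0$, w.h.p. $|\hat S\triangle S^\star|<2\delta s$. Under the first condition the strategy is passive.*

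*Proof Sketch.* Under the first condition we use maximum likelihood. Under the second we rank the coordinates by their correlation with the labels and keep a short list. Rejection sampling from the pool then yields rows with polynomially large variance on that list. See Appendix B. $\square$

To interpret the two theorems, set

$$
\varrho=\frac{\log(p/K)}{\log(p/s)},\qquad \psi(x)=\frac{x}{(1+x)\log(1+x)}.
$$

The function $\psi$ decreases from $1$ to $0$, and $\varrho$ decreases as the pool grows. There are three regimes.

- **Small pool: $\varrho\ge\psi(\mathrm{SNR}_2)$.** The first half-plane in (2) contains the second. The price of quality is
$$\gamma_{\rm pas}=\frac{\log(1+\mathrm{SNR}_1)}{\log(1+\mathrm{SNR}_2)}.$$
- **Large pool: $\varrho\le\psi(\mathrm{SNR}_1)$.** The second half-plane contains the first, and the price is
$$\gamma_{\rm act}=\frac{s+\sigma_2^2}{s+\sigma_1^2}\le\gamma_{\rm pas}.$$
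This is less than $1+1/\mathrm{SNR}_2$, even when $\mathrm{SNR}_1\to\infty$.
- **Intermediate pool.** The boundary has a corner. Selection helps budgets made mostly of low-quality labels, and does nothing for budgets made mostly of high-quality ones. No single price describes the trade-off.

For example, take $s=\sqrt p$, $\mathrm{SNR}_1=100$ and $\mathrm{SNR}_2=1$. The transitions occur at $\log N\approx p^{0.64}$ and $\log N\approx p^{0.89}$, and the price falls from $6.66$ to $1.98$.

**Remark 4.1 (Limitations).** Polynomially small SNRs are excluded by (A2), because our counting argument needs $n\le sp^{o(1)}$. The results concern approximate recovery. The decoders in Theorem 2 use exhaustive search.

## 5 Conclusion and Future Work

Condition (1) can be improved in exactly two ways in this model. The factor $\delta/2$ can be removed, and a very large pool allows screening followed by focused measurement. No other way of routing or relabeling moves the threshold. It would be interesting to treat polynomially small SNR, exact recovery, and pools with $\log N=p^{1-o(1)}$, where selection approaches free design.

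## A Proof of Theorem 1

For random variables, write $X\lessapprox Y$ if $\mathbb P(X>Y+\zeta s\log p)\to0$ for every fixed $\zeta>0$. Write $X\approx Y$ if this holds in both directions. Such a relation holds *on an event* if the probability that the event occurs and the inequality fails tends to zero.

**Block prior.** Let $M=\lfloor p/s\rfloor$ and form $s$ disjoint blocks of $M$ columns. For a *candidate* $j\in[M]^s$ and a set $C\subseteq[s]$, let

$$\beta_C(j)=\sum_{a\in C}e_{a,j_a},\qquad \beta(j)=\beta_{[s]}(j),$$

where $e_{a,v}$ is the basis vector of column $v$ in block $a$. We may take $\beta^\star=\beta(J)$ with $J$ uniform. Indeed, randomly permuting the columns before showing the pool to the strategy turns this prior into the uniform one.

After decreasing $\varepsilon$, we may assume $\varepsilon<1$ and $I\le(1-\varepsilon)2s\log M$. Set

$$
\eta=\frac{c\varepsilon^2}8,\qquad R=\lceil(12/\eta)^2\rceil,\qquad \tau=\frac sK\,p^{-\eta},\qquad r=\lceil(1+n/s)\log p\rceil .
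$$

By (A2) and (3), $n\le sp^{o(1)}$. Hence $r=p^{o(1)}$, and for large $p$ we have $2n+1\le p$ and $1/M\le\tau\le1/2$.

**The oracle.** After each label, as long as some unrevealed block $a$ has a value $v$ of posterior probability above $\tau$, an oracle takes the first such pair and announces whether $J_a=v$. A "yes" *reveals* the block. The experiment halts as soon as $\lceil\eta s\rceil$ blocks are revealed, and the output is then an arbitrary fixed set. The strategy ignores the oracle, and we will show that halting has probability $o(1)$. This device resembles the learning of heavy queries in Barak and Mahmoody (2009).

**The history.** If step $t$ labels a new row, call that row $x_t$. Otherwise let $x_t$ be an independent $\mathcal N(0,I_p)$ dummy. The label is

$$y_t=\langle x_{i(t)},\beta(J)\rangle+\sigma(t)z_t,$$

where $i(t)\le t$ and the $z_t$ are independent standard Gaussians. We pad the experiment to $n$ steps with empty steps, which have a dummy row and no label. The *pattern* $\pi$ lists the pairs $(i(t),\sigma(t))$ and the empty steps. There are at most $(2n+1)^n$ patterns.

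The *history* consists of the pattern, the rows $x_t$, the labels and the oracle's answers. Given the history, the pool and the private randomness, the posterior of $J$ is proportional to the likelihood of the labels, restricted to the candidates consistent with the answers. This is a function of the history alone. Call it $\mu_t$ at the end of step $t$, and set

$$h_t=-\log\mu_t(J).$$

Thus $J$ is independent of the pool and the private randomness given the history. In particular, the conditional law of the next pattern entry and row, or of the output, is unchanged if we also condition on $J$ and $z$.

**The drift.** Fix $J$ and $z$. A union bound over pool indices shows that, for any pattern and any Borel set $B$, the probability of seeing that pattern together with $(x_1,\dots,x_n)\in B$ is at most $N^n$ times the standard Gaussian measure of $B$. The chain rule for relative entropy gives

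$$
\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x_t\mid\text{earlier history},\pi_t)\,\big\|\,\mathcal N(0,I_p)\big)\le n\log\big(N(2n+1)\big)\le2nK.
$$

We use the following theorem (Föllmer, 1985; see Lehec, 2013). Let $x$ have finite relative entropy $D$ with respect to $\mathcal N(0,I_p)$, and join $0$ to $x$ by a Brownian bridge on $[0,1]$. In its own filtration, this path is a standard Brownian motion plus the integral of an adapted drift $b$ with $\mathbb E\int_0^1\|b\|^2=2D$.

Apply this conditionally at each step and add the paths to the history. This does not change $\mu_t$. We obtain

$$
x_t=g_t+\int_0^1b_t,\qquad \sum_t\mathbb E\int_0^1\|b_t\|^2\le4nK, \tag{4}
$$

with $b_t=0$ for dummy rows. The $g_t$ are the successive unit-time increments of one Brownian motion. It remains a Brownian motion when $J$ and $z$ are added to the filtration at time zero.

**Offsets.** We use the pinning device of Montanari (2008). Let $P\subseteq[s]$ contain each block with probability $1/\log p$, independently of everything else. Let $\mathcal R_t$ be the set of blocks revealed before step $t$. Define

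$$
m_t=\beta_{\mathcal R_t}(J)+(\log p)\,\beta_{P\setminus\mathcal R_t}(J),\qquad
\mathcal E(j)=\sum_t\int_0^1\langle b_t,\beta(j)-m_t\rangle^2 .
$$

The average of $\langle b_t,\beta(J)-m_t\rangle^2$ over $P$ is at most $\log p\sum_{a\notin\mathcal R_t}\langle b_t,e_{a,J_a}\rangle^2$. Before halting, all marginals of unrevealed blocks are at most $\tau$ when a row is chosen. So (4) gives $\mathbb E\,\mathcal E(J)\le4nK\tau\log p\le s^2p^{-\eta+o(1)}$. Therefore, w.h.p.,

$$
\mathcal E(J)\le E_0:=s^2/\log^2p. \tag{5}
$$

For $P\subseteq C\subseteq[s]$, define

$$
o_t^C=\langle g_t,\beta_C(J)\rangle+\int_0^1\langle b_t,m_t\rangle,\qquad
U_t^C(j)=\langle g_t,\beta_{C^c}(j)\rangle+\int_0^1\langle b_t,\beta(j)-m_t\rangle .
$$

The offset $o^C_t$ depends only on the history, $P$ and $J_C$. Whenever $j_C=J_C$, we have $\langle x_t,\beta(j)\rangle=o^C_t+U^C_t(j)$.

**The Gaussian model.** We compare the experiment with one in which $U\sim\mathcal N(0,wI_n)$ and the labels are $\tilde y_t=U_{i(t)}+\sigma(t)z_t$. Given a pattern and labels $\tilde y$, put

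$$
L_T(U)=\log\frac{\prod_{t\le T}\varphi_{\sigma(t)^2}(\tilde y_t-U_{i(t)})}{\int\prod_{t\le T}\varphi_{\sigma(t)^2}(\tilde y_t-u_{i(t)})\,\mathcal N(0,wI_n)(du)},\qquad
F_T(w)=\frac12\sum_i\log\big(1+w\lambda_i(T)\big).
$$

Here $\lambda_i(T)=\sum_{t\le T:\,i(t)=i}\sigma(t)^{-2}$ is the precision collected on row $i$.

The function $F_T$ is concave with $F_T(0)=0$. For $T'\le T$, the difference $F_T-F_{T'}$ is nondecreasing in $w$. Subadditivity of $\log(1+x)$ and of $x/(1+x)$ gives

$$
F_T(s)\le I/2,\qquad wF_T'(w)\le A/2\quad(0<w\le s). \tag{6}
$$

We write $L^C_T$ for $L_T(U^C(J))$ computed with

$$\tilde y_t=y_t-o^C_{i(t)},\qquad w=w_C:=(1+1/r)(s-|C|).$$

**Windows.** Give label $t$ the cost $\frac12\log(1+s/\sigma(t)^2)$. For $0\le k\le R$, let $T_k$ be the first time the total cost reaches $(k/R)s\log M$, or $n$ if it never does. Then $T_0=0$ and $T_R=n$. By (A2), each window $(T_k,T_{k+1}]$ costs at most $(1/R+o(1))s\log M$. In the next two propositions, $T'=T_k$ and $T=T_{k+1}$.

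**Proposition A.1 (Structure of the posterior).** *There is a random set $C$, containing $P$ and all blocks revealed by the end of step $T$, with the following properties. Write $s'=s-|C|$.*

1. *On $\{s'<s/\log p\}$, we have $h_T\lessapprox0$.*
2. *On $\{s'\ge s/\log p\}$, we have $L^C_{T'}\approx F_{T'}(s')$, $L^C_T\approx F_T(s')$ and $h_T\lessapprox s'\log M-F_T(s')$.*
3. *For the last window, $\mathbb E|\hat S\cap S^\star|\le\mathbb E|C|+o(s)$.*

*Proof.* See Section A.1.

**Proposition A.2 (Information gained in a window).**

1. *We have $h_{T'}-h_T\lessapprox2\eta s\log M$.*
2. *For the set $C$ of Proposition A.1, on $\{|C|\le s/2\}$,*
$$h_{T'}-h_T\lessapprox L^C_T-L^C_{T'}+|C|\big(\eta\log M+\log(1/\tau)\big).$$

*Proof.* See Section A.2.

**Conclusion of the proof.** We show by induction on $k$ that

$$
h_{T_k}\gtrapprox s\log M-F_{T_k}(s). \tag{7}
$$

There are only $R=O(1)$ steps, and $k=0$ is trivial. Assume (7) at $T'=T_k$, and let $d=|C|$.

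By Proposition A.2(1) and (6),

$$h_T\gtrapprox s\log M-F_T(s)-2\eta s\log M\ge(\varepsilon-2\eta)s\log M.$$

So w.h.p. we are in case 2 of Proposition A.1, and

$$
d\log M\lessapprox F_T(s)-F_T(s-d)+2\eta s\log M .
$$

By concavity, $F_T(s)-F_T(s-d)\le(d/s)F_T(s)\le(1-\varepsilon)d\log M$. Since $2\eta/\varepsilon\le\varepsilon/4$, it follows that $d\le\varepsilon s/2$ w.h.p.

We may now apply Proposition A.2(2). We have

$$L^C_T-L^C_{T'}\approx F_T(s')-F_{T'}(s')\le F_T(s)-F_{T'}(s),$$

and therefore

$$
h_T\gtrapprox s\log M-F_T(s)-d\big(\eta\log M+\log(1/\tau)\big). \tag{8}
$$

Compare (8) with the upper bound on $h_T$ in Proposition A.1. By concavity, (6), (3) and $d\le\varepsilon s/2$,

$$
d\big((1-\eta)\log M-\log(1/\tau)\big)\lessapprox F_T(s)-F_T(s-d)\le\frac{dA}{2(s-d)}\le d\Big(1-\frac\varepsilon2\Big)\log\frac pK .
$$

The coefficient of $d$ on the left is at least $\log(p/K)-2\eta\log p-o(1)$. Also, $\frac\varepsilon2\log(p/K)-2\eta\log p\ge\frac{c\varepsilon}4\log p$. Hence $d/s\to0$ in probability, and (8) gives (7) at $T_{k+1}$.

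In the last window, $C$ contains every revealed block, so halting has probability $o(1)$. Proposition A.1(3) now proves the theorem. $\square$

### A.1 Proof of Proposition A.1

The statement concerns only the history up to $T$, so we make all later steps empty. This can only decrease $\mathcal E$. Write $\mu=\mu_T$ and $h=h_T$.

**Cells.** We use the density-restoring partition of Göös, Pitassi and Watson (2017). Group the candidates of positive mass by their value on $P$. In each group $\Omega$, start with $\Omega'=\Omega$ and repeat the following while $\mu(\Omega')\ge\mu(\Omega)/p$:

- Choose a largest $C\subseteq[s]$ for which some $v\in[M]^C$ has $\mu(j_C=v\mid\Omega')\ge r^{-5|C|}$.
- Remove the *cell* $\{j\in\Omega':j_C=v\}$ from $\Omega'$.

Let $\mathcal S$ be the cell containing $J$, let $C$ be its set, and let $\mu_{\mathcal S}=\mu(\cdot\mid\mathcal S)$. With probability at most $1/p$ there is no such cell, and we then put $C=[s]$. By maximality, $C$ contains $P$ and the revealed blocks, and

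$$
\mu_{\mathcal S}(j_a=v)\le r^{-5}\qquad\text{for all }a\notin C,\ v\in[M]. \tag{9}
$$

Given the history, $P$ and $\mathcal S$, the vector $J$ has law $\mu_{\mathcal S}$. W.h.p. $\mu(\mathcal S)\ge r^{-5s}M^{-|P|}p^{-2}$. Since $\log r=o(\log p)$ and $\mathbb E|P|=s/\log p$, this gives

$$
h\approx-\log\mu_{\mathcal S}(J). \tag{10}
$$

The cell has at most $M^{s'}$ elements, so $h\lessapprox s'\log M$. This proves part 1. In the last window, $\hat S$ is conditionally independent of $J$. By (9), it contains on average at most $sr^{-5}$ correct elements outside the blocks of $C$. This proves part 3.

For part 2 we work on $\{s'\ge s/\log p\}$ and use two lemmas.

**Lemma A.1 (Counting).** *Let $f_{C,\pi}(\tilde y,U)\in[-\infty,\infty)$ be deterministic measurable functions with $\int e^{f_{C,\pi}(\tilde y,u)}\mathcal N(0,w_CI_n)(du)\le1$ for all $C,\pi,\tilde y$. Let $f(j)$ denote the value at the actual pattern, at $\tilde y_t=y_t-o^C_{i(t)}$ and at $U=U^C(j)$. Then, on $\{s'\ge s/\log p\}$,*
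$$f(J)\lessapprox s'\log M-h.$$

**Lemma A.2 (Concentration in the Gaussian model).** *In the Gaussian model, let the pattern and a stopping time $T$ be chosen by any randomized rule that sees $U$ only through past labels. Suppose that $\sum_iw\lambda_i(T)/(1+w\lambda_i(T))\le V$ always. Then, for $0\le x\le2V$,*
$$\mathbb P\big(|L_T(U)-F_T(w)|>x\big)\le2e^{-x^2/(8V)}.$$

The lemmas are proved in Sections A.1.1 and A.1.2.

Lemma A.1 with $f=L_T$ gives $h\lessapprox s'\log M-L_T^C$. Also $0\le F_t(w_C)-F_t(s')\le I/(2r)$ for every $t$. It therefore remains to prove $L^C_{T''}\approx F_{T''}(w_C)$ for $T''\in\{T',T\}$.

Fix $\zeta\in(0,1)$ and put

$$
B=\{u:|L_{T''}(u)-F_{T''}(w_C)|>\zeta s\log p\},\qquad \nu(du)=e^{L_T(u)}\,\mathcal N(0,w_CI_n)(du).
$$

The set $B$ is open, so $\nu(B)>0$ unless $B$ is empty. Define also

$$
Z^C=M^{-s'}\sum_je^{L_T(U^C(j))},
$$

where $j$ ranges over the candidates that satisfy $j_C=J_C$ and are consistent with the answers. Bayes' rule gives $e^{-h}\le\mu(J\mid J_C)=M^{-s'}e^{L^C_T}/Z^C$.

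Apply Lemma A.1 with $e^f=e^{L_T}\mathbf 1_B/\nu(B)$, taken to be zero if $B$ is empty. On $\{U^C(J)\in B\}$ we obtain

$$
\log Z^C\le L^C_T-s'\log M+h\lessapprox\log\nu(B). \tag{11}
$$

We show that this is unlikely. Fix deterministic sets $P\subseteq C$ and a value of $J_C$. Let $\mathbb Q$ generate a history using the same conditional laws for the pattern and paths, and the same rule for choosing tests, with two changes:

- The labels are $o^C_{i(t)}+U_{i(t)}+\sigma(t)z_t$, for an independent $U\sim\mathcal N(0,w_CI_n)$.
- Tests inside $C$ are answered according to $J_C$, and tests outside $C$ are answered "no". If the answers become impossible, the experiment stops.

On histories whose revealed blocks all lie in $C$, the true law given $(P,J_C)$ has density $Z^C$ with respect to $\mathbb Q$. Under $\mathbb Q$, the posterior of $U$ is $\nu$. Since $w_C\le2s$, Lemma A.2 applies with $V=4s\log p\ge2A$. It gives $\mathbb E_{\mathbb Q}\,\nu(B)\le2p^{-\zeta^2s/32}$. Consequently,

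$$
\mathbb P\big(\text{all revealed blocks lie in }C,\ Z^C\le\nu(B)\,p^{\zeta^2s/64}\ \big|\ P,J_C\big)\le2p^{-\zeta^2s/64}.
$$

A union bound over the at most $2^s$ sets $C$, together with (11), shows that the event $\{U^C(J)\in B,\ s'\ge s/\log p\}$ has probability $o(1)$. $\square$

#### A.1.1 Proof of Lemma A.1

**A change-of-measure bound.** Let $\xi$ be a standard Brownian motion on a bounded time interval, let $\alpha$ be a progressively measurable drift, and let $\Phi$ be a functional of the path. For $\theta\in(0,1)$ and $H>0$,

$$
\mathbb E\Big[e^{\theta\Phi(\xi+\int\alpha)}\,\mathbf 1\Big\{\int\|\alpha\|^2\le H\Big\}\Big]\le\big(\mathbb Ee^{\Phi(\xi)}\big)^\theta\exp\Big(\frac{H}{2(1-\theta)}\Big). \tag{12}
$$

To see this, stop $\alpha$ when its energy reaches $H$, and put $G=\int\alpha\,d\xi+\frac12\int\|\alpha\|^2$. Girsanov's theorem gives $\mathbb Ee^{\Phi(\xi+\int\alpha)-G}=\mathbb Ee^{\Phi(\xi)}$. For $\kappa=\theta/(1-\theta)$, the exponential martingale gives $\mathbb Ee^{\kappa G}\le e^{(\kappa^2+\kappa)H/2}$. Hölder's inequality with exponents $1/\theta$ and $1/(1-\theta)$ yields (12).

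From now on, $\theta=1-1/\log p$.

**A moment bound.** Fix deterministic sets $P\subseteq C$ with $s'\ge s/\log p$, a pattern $\pi$, and candidates $j^0,\dots,j^r$ that agree on $C$. Let $\Gamma$ be the Gram matrix of the vectors $\beta_{C^c}(j^k)$. Call the tuple *good* if $\|\Gamma-s'I_{r+1}\|_{\rm op}\le s'/r$, and suppose that it is good.

For $U^0,\dots,U^r\in\mathbb R^n$, define

$$
\Phi=\sum_{k=1}^rf_{C,\pi}(\tilde y,U^k),\qquad \tilde y_t=U^0_{i(t)}+\sigma(t)z_t .
$$

If the $n$ vectors $(U^0_t,\dots,U^r_t)$ are independent $\mathcal N(0,w_CI_{r+1})$, then $\mathbb Ee^\Phi\le1$ for every $z$. Since $\Gamma\preceq w_CI_{r+1}$, the density of $\mathcal N(0,\Gamma)$ with respect to that law is at most $\big(\frac{r+1}{r-1}\big)^{(r+1)/2}\le e^2$. So $\mathbb Ee^\Phi\le e^{2n}$ for independent $\mathcal N(0,\Gamma)$ vectors.

Now condition the actual experiment on $P$, $z$ and $J=j^0$. After multiplication by $\Gamma^{-1/2}$, the vectors $(U^C_t(j^k))_{0\le k\le r}$ are the increments of a standard Brownian motion plus an adapted drift. The energy of this drift is at most $(2/s')\sum_k\mathcal E(j^k)$. If every $\mathcal E(j^k)\le E_0$, it is at most $2(r+1)s/\log p$. Thus (12) gives, for $\Phi$ evaluated at $U^k=U^C(j^k)$,

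$$
\mathbb E\big[e^{\theta\Phi}\,\mathbf 1\{\max_k\mathcal E(j^k)\le E_0\}\big]\le e^{2n+(r+1)s}. \tag{13}
$$

When $\pi$ is the actual pattern, $\Phi=\sum_{k\ge1}f(j^k)$. Define

$$
W=\sum_C\ \sum_{j^1,\dots,j^r}\ \prod_{k=1}^rM^{-s'}e^{\theta f(j^k)}.
$$

The outer sum is over all $C\supseteq P$ with $s'\ge s/\log p$. The inner sum is over tuples for which $(J,j^1,\dots,j^r)$ agrees on $C$, is good, and has all energies at most $E_0$. Summing (13) over sets, patterns and tuples, and using $n\log p\le rs$, we get

$$\mathbb EW\le2^s(2n+1)^ne^{2n+(r+1)s}\le e^{3rs}.$$

So $W\le e^{4rs}$ w.h.p.

**Application to the cell.** Return to the random cell $\mathcal S$, on the event $\{s'\ge s/\log p\}$. Let

$$
\mathcal S'=\{j\in\mathcal S:\ \mathcal E(j)\le E_0,\ \ M^{-s'}e^{\theta f(j)}\ge e^{5s}\mu_{\mathcal S}(j)\}.
$$

This set is determined by the history, $P$ and $\mathcal S$. Suppose that $\mu_{\mathcal S}(\mathcal S')\ge1/r$. By (9), the marginals of $\mu(\cdot\mid\mathcal S')$ outside $C$ are at most $r^{-4}$.

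For $r+1$ independent draws from this law, the off-diagonal entries of $\Gamma$ are nonnegative and have expected sum at most $(r+1)s'r^{-3}$. So the tuple is good with probability at least $3/4$. Hence, for at least half of the choices of $j^0$ by mass, at least half of the completions are good.

If $J$ is such a choice, then $W\ge\frac12r^{-r}e^{5rs}>e^{4rs}$. It follows that

$$
\mathbb P(J\in\mathcal S',\ s'\ge s/\log p)\le1/r+2\,\mathbb P(W>e^{4rs})\to0.
$$

By (5), on this range of $s'$ we therefore have, w.h.p.,

$$\theta f(J)\le s'\log M+\log\mu_{\mathcal S}(J)+5s.$$

The right side is at most $s\log M+5s$, so $(1-\theta)f(J)\le O(s)$. Now (10) completes the proof. $\square$

#### A.1.2 Proof of Lemma A.2

Rescale so that $w=1$, and let $\rho_i=\lambda_i(T)/(1+\lambda_i(T))$. Given the observations up to $T$, the $U_i$ are independent with laws $\mathcal N(\bar U_i,1-\rho_i)$. Since $e^{L_T}$ is the ratio of the posterior to the prior,

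$$
L_T(U)-F_T(1)=\frac12\sum_i\Big(U_i^2-\frac{(U_i-\bar U_i)^2}{1-\rho_i}\Big). \tag{14}
$$

For $|\vartheta|\le1/2$, Gaussian integration shows that the conditional expectation of $e^{\vartheta(L_T-F_T)}$ is

$$
\prod_i(1+\vartheta\rho_i)^{-1/2}\exp\Big(\frac{\vartheta(1+\vartheta)\bar U_i^2}{2(1+\vartheta\rho_i)}\Big). \tag{15}
$$

Put $\alpha=\vartheta+2\vartheta^2\in[-1/8,1]$. The likelihood ratio of $\mathcal N(0,(1+\alpha)I_n)$ to $\mathcal N(0,I_n)$, evaluated at $U$, has mean one. Its conditional expectation is

$$
\prod_i(1+\alpha\rho_i)^{-1/2}\exp\Big(\frac{\alpha\bar U_i^2}{2(1+\alpha\rho_i)}\Big). \tag{16}
$$

Because $\alpha(1-\vartheta^2\rho_i)\ge\vartheta+\vartheta^2$, each exponent in (15) is at most the corresponding one in (16). Moreover, $(1+\alpha\rho_i)/(1+\vartheta\rho_i)\le1+4\vartheta^2\rho_i$. Hence $\mathbb Ee^{\vartheta(L_T-F_T)}\le e^{2\vartheta^2V}$. Markov's inequality with $\vartheta=\pm x/(4V)$ finishes the proof. $\square$

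### A.2 Proof of Proposition A.2

Sums over $t$ run over the labels in the window. Let $\Pi$ be the product of the conditional densities of these labels and the conditional probabilities of the answers in the window, each given the preceding history. By Bayes' rule,

$$
h_{T'}-h_T=\sum_t\log\varphi_{\sigma(t)^2}(\sigma(t)z_t)-\log\Pi .
$$

If $\hat\Pi$ is the corresponding product for any other sequential forecast, then $\mathbb E[\hat\Pi/\Pi]\le1$.

**The forecasts.** Let $P'\subseteq[s]$ contain each block with probability $R^{-1/2}$, independently of everything else. Given a set $C\supseteq P$ and a guess for $J$ on $P\cup(C\cap P')$, use the guess to compute

$$
\hat o_i=R^{1/2}\langle g_i,\beta_{C\cap P'}(J)\rangle+\int_0^1\langle b_i,m_i\rangle .
$$

Forecast $y_t-\hat o_{i(t)}$ by the Gaussian model, and forecast each answer to be "yes" with probability $\tau$. For part 1, use $C=[s]$ and $w=s$, and ignore the labels before the window. For part 2, use $|C|\le s/2$ and $w=w_C$, and condition on all earlier labels. In both cases $s/2\le w\le2s$.

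Let $\Xi$ be the sum of $\hat\Pi/\Pi$ over sets and guesses, with weights $2^{-s}M^{-|P\cup(C\cap P')|}$. Then $\mathbb E\,\Xi\le1$. Write $\mathbb E'$ for the average over $P'$ alone. By Jensen's and Markov's inequalities, $\mathbb E'\log\Xi\le\log p$ w.h.p.

Each test is answered "yes" with conditional probability above $\tau$, so the expected number of tests is at most $s/\tau$. The "no" answers therefore contribute at most $2s$ in expectation to $-\log\hat\Pi$. Let $k_{\rm yes}$ be the number of "yes" answers in the window.

Keep only the term of $\Xi$ with the desired set $C$ and the correct guess, and let $\hat q_t$ be its forecast density at $y_t$. Since $|P|\log M\lessapprox0$, we obtain

$$
h_{T'}-h_T\lessapprox\mathbb E'\sum_t\log\frac{\varphi_{\sigma(t)^2}(\sigma(t)z_t)}{\hat q_t}+R^{-1/2}|C|\log M+k_{\rm yes}\log(1/\tau). \tag{17}
$$

**Replacing the estimated offsets.** Let $\Delta_i=\hat o_i-o^C_i$ and $G_{ia}=\langle g_i,e_{a,J_a}\rangle$. The $G_{ia}$ are independent standard Gaussians, and

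$$\mathbb E'\Delta_i=0,\qquad \mathbb E'\Delta_i^2\le R^{1/2}\sum_{a\in C}G_{ia}^2.$$

Suppose that the forecast has collected precision $\lambda$ on row $i=i(t)$ before step $t$. Its variance is then $v_t=\sigma(t)^2+w/(1+w\lambda)$, and the error $\Delta_i$ shifts its mean by $\Delta_i/(1+w\lambda)$. The log-density is quadratic in this shift, and the linear term averages to zero. So the averaged sum in (17) exceeds the same sum with exact offsets by

$$
\sum_t\frac{\mathbb E'\Delta_{i(t)}^2}{2(1+w\lambda)^2v_t}=\frac1{2w}\sum_i\omega_i\,\mathbb E'\Delta_i^2. \tag{18}
$$

Here $\omega_i\in[0,1]$ is the increase of $w\lambda/(1+w\lambda)$ on row $i$ during the window. These weights satisfy

$$
\sum_i\omega_i\le\sum_t\frac{w}{w+\sigma(t)^2}\le2\sum_t\log\Big(1+\frac s{\sigma(t)^2}\Big)\le\ell:=\Big\lfloor\frac{5s\log M}R\Big\rfloor .
$$

Since $\mathbb Ee^{G_{ia}^2/4}=\sqrt2$, a union bound shows that w.h.p., for every $C$ and every set $\mathcal I$ of at most $\ell$ rows,

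$$
\sum_{i\in\mathcal I}\sum_{a\in C}G_{ia}^2\le2\ell|C|+4\ell\log(n+1)+8s=2\ell|C|+o(\ell s).
$$

The same bound then holds for the sum weighted by $\omega_i$. As $w\ge s/2$, the quantity (18) is $\lessapprox10R^{-1/2}|C|\log M$.

**Part 2.** With exact offsets, the sum in (17) equals $L^C_T-L^C_{T'}$. The claim follows from $k_{\rm yes}\le|C|$ and $11R^{-1/2}\le\eta$.

**Part 1.** By (14), the sum with exact offsets is at most the cost of the window plus $\|U^{[s]}(J)\|^2/(2s)$. Cauchy–Schwarz gives $\|U^{[s]}(J)\|^2\le\mathcal E(J)$, so by (5) this sum is $\lessapprox s\log M/R$. Also $k_{\rm yes}\log(1/\tau)\le(\eta s+1)\log M$. Altogether,

$$h_{T'}-h_T\lessapprox(12R^{-1/2}+\eta)\,s\log M\le2\eta s\log M.\qquad\square$$

## B Proof of Theorem 2

We may assume $\varepsilon\le1$. Fix $\delta\in(0,1)$. The strategies below do not depend on $\delta$.

**Case 1: $I\ge(1+\varepsilon)2s\log(p/s)$.** Label $n$ fixed distinct rows and output the maximum likelihood support. We follow the information-density method of Scarlett and Cevher (2017).

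For $C\subseteq S^\star$ with $m=s-|C|\ge\delta s$, and for a support $S\supseteq C$ of size $s$, put

$$
L^C(S)=\sum_t\log\frac{\varphi_{\sigma(t)^2}(y_t-\langle x_t,\mathbf 1_S\rangle)}{\varphi_{m+\sigma(t)^2}(y_t-\langle x_t,\mathbf 1_C\rangle)},\qquad F(m)=\frac12\sum_t\log\Big(1+\frac m{\sigma(t)^2}\Big).
$$

By concavity, $F(m)\ge(1+\varepsilon)m\log(p/s)$. Apply Lemma A.2 with $w=m$, $V=2F(m)$ and $x=\varepsilon F(m)/4$. A union bound over the at most $2^s$ sets $C$ shows that w.h.p., for all of them,

$$L^C(S^\star)\ge(1+\varepsilon/2)\,m\log(p/s).$$

If $S\cap S^\star=C$, the columns in $S\setminus C$ are independent of the labels and of the columns in $C$. Hence $\mathbb Ee^{L^C(S)}=1$. The probability that any such $S$ reaches the level above is therefore at most

$$
\sum_C\Big(\frac{ep}{\delta s}\Big)^m\Big(\frac ps\Big)^{-(1+\varepsilon/2)m}\to0 .
$$

So w.h.p. the maximum likelihood support misses fewer than $\delta s$ elements.

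**Case 2: $A\ge(1+\varepsilon)2s\log(p/K)$.** If $K\le sp^{c\varepsilon/4}$, then $I\ge A\ge(1+\varepsilon/2)2s\log(p/s)$ and Case 1 applies. So assume $K=\log N>sp^{c\varepsilon/4}$.

Each label contributes $s/(s+\sigma(t)^2)\le1$ to $A$. By discarding labels we may assume $A\le5s\log p$, so that $n\le p$ by (A2). Reserve labels with total contribution $s\sqrt{\log p}+O(1)$ for the second round. The remaining labels satisfy

$$
V:=\sum_t\frac1{s+\sigma(t)^2}\ge(1+\varepsilon-o(1))\,2\log(p/K).
$$

The strategy combines correlation screening (Fletcher, Rangan and Goyal, 2009) with the focusing idea of Haupt, Castro and Nowak (2011).

*Round 1.* Spend the unreserved labels on fixed distinct rows, and give coordinate $j$ the score

$$\sum_t\frac{x_{tj}\,y_t}{s+\sigma(t)^2}.$$

For $j\in S^\star$, the score has mean $V$ and variance at most $2V$. So w.h.p. all but $o(s)$ of these scores exceed $(1-\varepsilon/8)V$.

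For $j\notin S^\star$, the score is a centered Gaussian given the labels. Its conditional variance is the same for all such $j$, and has mean $V$ and variance at most $2V/s$. It thus equals $(1+o(1))V$ w.h.p. On that event, the expected number of these scores above $(1-\varepsilon/8)V$ is at most

$$p\,(K/p)^{1+\varepsilon/2-o(1)}\le Kp^{-c\varepsilon/2+o(1)}.$$

Let $\mathcal L$ consist of the $\ell=\lceil2Kp^{-c\varepsilon/4}\rceil\ge2s$ coordinates with the highest scores. Then w.h.p. $|S^\star\setminus\mathcal L|=o(s)$.

*Round 2.* Let $\kappa=p^{c\varepsilon/8}$. The target law for a row has independent centered Gaussian entries, with variance $\kappa$ on $\mathcal L$ and variance $1$ elsewhere. The set $\{\|x_{\mathcal L}\|^2\le2\kappa\ell\}$ has target probability at least $1-e^{-\ell/8}$. On this set, the target density with respect to $\mathcal N(0,I_p)$ is at most $e^{\kappa\ell}=N^{o(1)}$.

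Rejection sampling from the unused pool therefore yields enough rows w.h.p. Their joint law is within total variation $o(1)$ of independent target rows, so we may analyze the latter. Spend the reserved labels on these rows. Each label equals $\langle x_t,\mathbf 1_{S^\star\cap\mathcal L}\rangle$ plus independent Gaussian noise of variance at most $s+\sigma(t)^2$.

Minimize

$$\sum_t\frac{(y_t-\langle x_t,\mathbf 1_S\rangle)^2}{s+\sigma(t)^2}$$

over $S\subseteq\mathcal L$ with $|S|\le s$. Consider a set $S$ with $|S\triangle(S^\star\cap\mathcal L)|\ge\delta s/2$. The Chernoff bound with parameter $1/4$, as in Chaabouni and Gamarnik (2026, Appendix C), shows that $S$ does at least as well as $S^\star\cap\mathcal L$ with probability at most

$$
\prod_t\Big(1+\frac{\kappa\delta s}{8(s+\sigma(t)^2)}\Big)^{-1/2}\le\exp\Big(-\frac12\log\Big(1+\frac{\kappa\delta}8\Big)\sum_t\frac s{s+\sigma(t)^2}\Big)=e^{-\Omega(s\log^{3/2}p)}.
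$$

There are at most $(p+1)^s$ sets $S$. Hence w.h.p. the minimizer is within distance $\delta s/2+o(s)$ of $S^\star$. Padding it to size $s$ at most doubles this distance, which gives $|\hat S\triangle S^\star|<2\delta s$. $\square$
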